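\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\renewcommand{\P}{\mathbb P}
\renewcommand{\S}{\mathbb S}
\newcommand{\eee}{{\rm e}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Maximal mean width of inscribed polytopes]{Maximal mean width of inscribed polytopes and expected maxima of Gaussian vectors of given rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
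Among polytopes with $N$ vertices in a unit ball the regular simplex has the largest mean width, but it needs $N-1$ dimensions. We determine how much is lost in dimension $d$. Let $D(N,d)$ be the amount by which the largest possible expected maximum of $N$ jointly Gaussian standard variables drops when their covariance matrix must have rank at most $d$. If $d\to\infty$, $N/d\to\infty$ and $\log N=o(d)$, then, with $L=2\log N$,
$$
D(N,d)\sim\frac1{2d\sqrt L}\,\inf_{q\geq N/d}\Big\{q^2\big(\eee^{-L/q}-1\big)+q^3\big(\eee^{L/q^2}-1\big)\Big\}.
$$
There are transitions at $N\asymp d\sqrt{\log d}$ and $N\asymp d\log d$. Beyond the second one the minimal loss is asymptotically attained by random points. Up to it, random points are beaten by asymptotically optimal polytopes built from generalized quadrangles. We also show that $D(N,d)$ has order $(\log d)/d$ if $N/d$ stays in a compact subset of $(2,\infty)$. For $N\leq 2d$ the crosspolytope gives the smaller bound $O(\sqrt{\log d}/d)$.
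\end{abstract}

\maketitle

\section{Mean width in a prescribed dimension}
\subsection{Introduction}
The mean width of a convex body is the average distance between two parallel supporting hyperplanes. It is proportional to the first intrinsic volume $V_1$, which is the appropriate normalization for comparing bodies of different dimensions.

How large can the mean width of a polytope with $N$ vertices in the unit ball of $\R^d$ be? For $d\geq N-1$ the maximum is attained by the inscribed regular simplex $T_{N-1}$. This was a long-standing conjecture, see~\cite{Lit}, until Mulgund~\cite{Mul} proved it in 2026; see also~\cite{Mul2,SYXI}. For $d<N-1$ the simplex gives only an upper bound, and the problem with a dimension constraint is left open in~\cite{Mul}. In coding terms, one asks for the best $N$ signals of equal, small energy when the Gaussian channel may be used only $d$ times.

Kabluchko, Litvak and Zaporozhets~\cite{KLZ} discovered that half of the dimensions can be given up almost for free. The regular crosspolytope $C_d$ has $2d$ vertices, and they proved that
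\begin{equation}\label{eq:KLZ}
V_1(C_d)=V_1(T_{2d-1})\Big(1-\frac{1+o(1)}{4d}\Big).
\end{equation}
We study what happens when the dimension is reduced further. We show that the rate in~\eqref{eq:KLZ} cannot be kept for any fixed ratio $N/d>2$. For $N/d\to\infty$ and all subexponential $N$ we find the exact asymptotics of the smallest possible loss.

\subsection{Probabilistic statement}
Let $\eta$ be a standard Gaussian vector. For unit vectors $x_1,\dots,x_N$ we write
$$
\xi_i=\langle\eta,x_i\rangle,\qquad \rho_{ij}=\langle x_i,x_j\rangle=\E\,[\xi_i\xi_j].
$$
By Sudakov's formula, $V_1(\conv(x_1,\dots,x_N))=\sqrt{2\pi}\,\E\max_i\xi_i$. This is convex in each $x_i$, so points inside the ball give nothing more. Let $a_N$ be the expected maximum of $N$ independent standard Gaussian variables. Our object is
\begin{align*}
D(N,d)&:=\frac1{\sqrt{2\pi}}\Big(V_1(T_{N-1})-\max_{x_1,\dots,x_N\in\S^{d-1}}V_1(\conv(x_1,\dots,x_N))\Big)\\
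&\phantom{:}=\sqrt{\frac N{N-1}}\,a_N-\max_{\operatorname{rank}(\rho_{ij})\leq d}\E\max\{\xi_1,\dots,\xi_N\}.
\end{align*}
We denote by $\varphi$, $\Phi$ and $\bar\Phi=1-\Phi$ the standard normal density, distribution function and tail. Mulgund's result will be used in the following form~\cite[Theorem~2.1]{Mul}: if the matrix $(\rho_{ij}-1/N)$ is positive semidefinite, then
\begin{equation}\label{eq:Mul}
\P\big[\max_i\xi_i\leq s\big]\geq\Phi(s)^N\quad\text{for all }s\in\R.
\end{equation}

\section{Main results}
\subsection{The asymptotic formula}
Put $g(x)=\eee^x-1-x$ and
$$
h(q,L)=q^2g(-L/q)+q^3g(L/q^2),\qquad H(\alpha,L)=\inf_{q\geq\alpha}h(q,L).
$$
The linear terms in $h$ cancel, so this is the function in the abstract.

\begin{theorem}\label{thm:main}
Let $d\to\infty$, $N/d\to\infty$ and $\log N=o(d)$. Then, with $L=2\log N$,
$$
D(N,d)\sim\frac{H(N/d,L)}{2d\sqrt L}.
$$
\end{theorem}

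The first term of $h$ increases with $q$ and has order $\min\{qL,L^2\}$. The second is negligible against it when $q/\sqrt L\to\infty$. Hence, as $L\to\infty$,
\begin{equation}\label{eq:Hasymp}
H(\alpha,L)\sim
\begin{cases}
L^{3/2}\inf_{u>u_0}u^3(\eee^{1/u^2}-1),&\text{if }\alpha/\sqrt L\to u_0\in[0,\infty),\\[2pt]
\alpha^2g(-L/\alpha),&\text{if }\alpha/\sqrt L\to\infty.
\end{cases}
\end{equation}
The function $u^3(\eee^{1/u^2}-1)$ has its minimum $c_*=1.709\ldots$ at $u_*=1.069\ldots$.

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:main},
$$
D(N,d)\sim
\begin{cases}
c_*\,\dfrac{\log N}{d},&\text{if }N/d\leq u_*\sqrt{2\log N},\\[8pt]
\dfrac{N\sqrt{2\log N}}{2d^2},&\text{if }\sqrt{\log N}\ll N/d\ll\log N,\\[8pt]
\dfrac{(2\log N)^{3/2}}{4d},&\text{if }N/d\gg\log N.
\end{cases}
$$
\end{corollary}

Independent uniform points on $\S^{d-1}$ have expected loss $(1+o(1))L^{3/2}/(4d)$ in the whole range of the theorem; see Lemma~\ref{lem:random}. So they attain $D(N,d)$ asymptotically if and only if $N/(d\log N)\to\infty$. For smaller $N$ we use the following configuration.

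\begin{example}\label{ex:GQ}
For every prime $q$ there is a generalized quadrangle of order $(q,q^2)$. Its points can be represented by $(q+1)(q^3+1)$ unit vectors in dimension $q(q^2-q+1)$; see~\cite{CGS} and~\cite[Table~1]{CK}. The vectors sum to zero. Each has inner product $-1/q$ with $q^3+q$ of the others, and $1/q^2$ with the remaining $q^4$. If $N/d\to\infty$ and $N=O(d\log d)$, we attain $D(N,d)$ asymptotically by placing subsets of this configuration in mutually orthogonal subspaces. The prime $q$ is chosen close to the minimizer in the definition of $H$.
\end{example}

\subsection{The threshold at $N=2d$}
If $d<N\leq2d$, take $N$ vertices of $C_d$. Slepian's lemma gives $\E\max_i\xi_i\geq a_N$, as in~\cite{KLZ}, so that $D(N,d)=O(\sqrt{\log d}/d)$. No polytope does as well for a larger ratio.

\begin{theorem}\label{thm:threshold}
Let $d\to\infty$, with $N/d$ in a fixed compact subset of $(2,\infty)$. Then
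$$
0<\liminf\frac{d\,D(N,d)}{\log d}\leq\limsup\frac{d\,D(N,d)}{\log d}\leq c_*.
$$
\end{theorem}

\begin{remark}
We do not determine the sharp constant for bounded $N/d$, and we do not identify exact maximizers for finite $N$ and $d$. The opposite problem of minimizing the expected maximum over tight frames is studied in~\cite{Paa}. For approximation of the ball in high dimensions by polytopes with very many vertices see~\cite{GHK}.
\end{remark}

\subsection{Reduction to a pair energy}
The normal comparison lemma~\cite[Chapter~4]{LLR} has an error linear in the $|\rho_{ij}|$. For correlations of size $d^{-1/2}$ this is far larger than the effect we want to measure. Our main tool is a one-sided estimate of second order. It assumes only that the maximum is nearly as large as in the independent case.

\begin{proposition}\label{prop:pair}
Fix $\lambda>0$, $\tau\in(0,1)$ and $C_0\geq1$. Let $d\to\infty$, $d\leq N\leq d^{C_0}$, $L=2\log N$, and define $s$ by $N\bar\Phi(s)=\lambda$. Let $x_1,\dots,x_N$ be unit vectors in a Euclidean space of any dimension such that
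$$
\Delta:=\P\big[\max_i\xi_i\leq s\big]-\Phi(s)^N\leq C_0L^2/d.
$$
Then the set $I=\{i:\sum_j\rho_{ij}^2\leq L^3N/d\}$ has $(1-o(1))N$ elements, and
$$
\Delta\geq\frac{\lambda^2\eee^{-\lambda}}{2N^2}\sum_{\substack{i,j\in I,\ i\neq j\\ |\rho_{ij}|\leq L^{-1/4}}}g(\tau L\rho_{ij})-O(L/d).
$$
\end{proposition}

It remains to minimize this energy under the rank constraint. In the next statement $L$ is a free parameter.

\begin{proposition}\label{prop:energy}
Let $L\to\infty$, let $x_1,\dots,x_n\in\S^{d-1}$ and put $\alpha=n/d$. Suppose that at most $L^{-5}n\alpha$ pairs $i\neq j$ satisfy $\rho_{ij}>\rho_*:=(\log L)^2/L$. Let $\mathcal E$ be the sum of $g(L\rho_{ij})$ over all ordered pairs $i\neq j$ with $|\rho_{ij}|\leq L^{-1/3}$.
\begin{itemize}
\item[(i)] If $\alpha\to\infty$, then $\mathcal E\geq(1-o(1))\,n\alpha H(\alpha,L)$.
\item[(ii)] If $\alpha$ stays in a compact subset of $(2,\infty)$, then $\liminf\mathcal E/(nL^{3/2})>0$.
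\end{itemize}
\end{proposition}

For $\alpha\gg\sqrt L$ we use the linear programming method of Yudin~\cite{Yud} and Cohn and Kumar~\cite{CK}, who proved that Example~\ref{ex:GQ} is universally optimal. For smaller $\alpha$ we need an inequality involving triangles and $4$-cycles in the Gram matrix. It is a quantitative relative of Rankin's bound~\cite{Ran} on vectors with nonpositive inner products. The idea of extending that bound through the third moment of the Gram matrix appears in work of I.~Balla on spherical codes with inner products $o(d^{-2/3})$.

We record some elementary facts. The function $g\geq0$ is convex, and $g(tx)$ increases with $t\geq0$. Comparing $q$ with $q/\tau$, we get for $0<\tau\leq1$
\begin{equation}\label{eq:scaling}
\tau^3h(q/\tau,L)\leq h(q,\tau L)\leq h(q,L),\qquad H(\tau\alpha,\tau L)\geq\tau^3H(\alpha,L).
\end{equation}
Moreover, $H$ is nondecreasing in both arguments, and $L^{3/2}\leq H\leq L^2/2$ for large $L$.

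\section{Proof of Proposition~\ref{prop:pair}}\label{sec:pair}
\subsection{Interpolation}\label{subsec:interp}
In this subsection $s\geq1$ and the unit vectors $x_i$ are arbitrary. Let $\zeta,\zeta_1,\zeta_2,\dots$ be standard Gaussian variables, independent of each other and of $\eta$. For $\theta\in[0,1]$ put
$$
F_\theta=F_\theta(s)=\P\big[\max_i(\sqrt\theta\,\xi_i+\sqrt{1-\theta}\,\zeta_i)\leq s\big].
$$
For $0<\theta<1$ and $v\in\R$ let
$$
u=\frac{s-\sqrt\theta\,v}{\sqrt{1-\theta}},\qquad p(v)=\bar\Phi(u),\qquad \ell(v)=-\log\Phi(u).
$$
The function $\ell$ is increasing and convex. We have $\E\,p(\zeta)=\bar\Phi(s)$ and $\E\,p'(\zeta)=\sqrt\theta\,\varphi(s)$. For a set $S$ of indices put $\Lambda_S(y)=\sum_{k\in S}\ell(\langle y,x_k\rangle)$. We write $\Lambda$ for the full sum and $\Lambda_{\neq i}$ for the sum over $k\neq i$. If the argument is omitted, it is $\eta$. Then $F_\theta=\E\,\eee^{-\Lambda}$. Let $\mu$ be the probability measure with density $\eee^{-\Lambda}/F_\theta$ with respect to the law of $\eta$.

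For a fixed index $i$ put
$$
\eta^z=\eta+(z-\xi_i)x_i,\qquad \psi_i(z)=-\log\E\,\eee^{-\Lambda_{\neq i}(\eta^z)}.
$$
The vector $\eta^z$ is independent of $\xi_i$, and $\psi_i$ is convex by Pr\'ekopa's theorem. Therefore
$$
\Gamma_i:=\Cov_\mu\big(\ell'(\xi_i),\psi_i'(\xi_i)\big)\geq0.
$$
The next lemma is a one-sided variant of \v Sid\'ak's monotonicity argument~\cite{Sid}. Since every $\Gamma_i$ is nonnegative, we will be free to discard the indices that we cannot control.

\begin{lemma}\label{lem:interp}
For $0<\theta<1$,
$$
\frac{\partial F_\theta}{\partial\theta}\geq-\frac{N\varphi(s)^2}{2F_\theta}+\frac{F_\theta}{2\theta}\sum_{i=1}^N\Gamma_i.
$$
In particular, $F_{\theta_2}^2\geq F_{\theta_1}^2-N\varphi(s)^2$ for $0\leq\theta_1\leq\theta_2\leq1$.
\end{lemma}

\begin{proof}
The derivative of a Gaussian distribution function in the $(i,j)$ covariance equals its mixed derivative in the $i$-th and $j$-th arguments (Plackett's identity). Hence
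$$
2\theta\,\frac{\partial\log F_\theta}{\partial\theta}=\sum_{i\neq j}\rho_{ij}\,\E_\mu[\ell'(\xi_i)\ell'(\xi_j)].
$$
Put $\pi_i=\E_\mu\ell'(\xi_i)$. Since $\psi_i'(\xi_i)=\E_\mu[\sum_{j\neq i}\rho_{ij}\ell'(\xi_j)\mid\xi_i]$, the right-hand side equals
$$
\sum_i\Gamma_i+\Big|\sum_i\pi_ix_i\Big|^2-\sum_i\pi_i^2.
$$
Finally, $\ell'\eee^{-\ell}=p'$ gives $0\leq\pi_i\leq\sqrt\theta\,\varphi(s)/F_\theta$.
\end{proof}

If $\theta$ is bounded away from $1$, then $0\leq\ell(v)-p(v)\leq C(1+v^2)p(v)^2$. Also, $\E\,p(\zeta)^2$ is the probability that two standard variables with correlation $\theta$ both exceed $s$, which is at most $\eee^{-s^2/(1+\theta)}$. Treating $|\zeta|>2s$ separately, we obtain
\begin{equation}\label{eq:lp}
\E\,[\ell(\zeta)-p(\zeta)]\leq Cs^2\eee^{-s^2/(1+\theta)}.
\end{equation}

\subsection{A priori estimates}
Now assume the hypotheses of Proposition~\ref{prop:pair}. Put
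$$
\eps=(1-\tau)/9,\qquad\delta=L^{-1/4},\qquad\kappa=L^{-3}.
$$
Constants $c,C>0$ depend only on $\lambda,\tau,C_0$ and may change from line to line. We have $s^2\sim L$ and $\varphi(s)\sim\lambda\sqrt L/N$. Powers of $L$ and the quantity $\eee^{\delta L}$ are $N^{o(1)}$, while $1/d\leq N^{-c}$. By Lemma~\ref{lem:interp},
\begin{equation}\label{eq:Ftheta}
F_\theta=\eee^{-\lambda}+O(L^2/d)\quad\text{uniformly in }\theta\in[0,1].
\end{equation}

\emph{The size of $I$.} Let $\Sigma=N^{-1}\sum_jx_jx_j^{\mathsf T}$, $\theta=1/L$ and $t=\min\{1/2,\lambda/4\}$. Let $\nu$ be the centered Gaussian measure with covariance $\mathrm{Id}-t\Sigma$. Its entropy relative to the law of $\eta$ is at most $\frac12t^2\tr\Sigma^2$. Under $\nu$ the variable $\xi_j$ has variance $1-w_j$, where $w_j=t\langle\Sigma x_j,x_j\rangle\leq1/2$. Thus
$$
\E_\nu\,p(\xi_j)=\bar\Phi\Big(\frac s{\sqrt{1-\theta w_j}}\Big)\leq\bar\Phi(s)\,\eee^{-s^2\theta w_j/2}\leq\frac\lambda N\Big(1-\frac{w_j}4\Big).
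$$
The density of $\xi_j$ is at most $2\varphi$, so~\eqref{eq:lp} gives $\E_\nu(\ell-p)(\xi_j)=O(L^2/N^2)$. By Jensen's inequality,
$$
\log F_\theta\geq-\E_\nu\Lambda-\tfrac12t^2\tr\Sigma^2\geq-\lambda+\tfrac18\lambda t\tr\Sigma^2-O(L^2/N).
$$
By~\eqref{eq:Ftheta} we get $N^{-2}\sum_{i,j}\rho_{ij}^2=\tr\Sigma^2=O(L^2/d)$. Hence $|I|\geq(1-C/L)N$.

\emph{Concentration of $\Lambda$.} Let $\theta\in[\eps,1-\eps/2]$; the following estimates are uniform in $\theta$. By~\eqref{eq:lp}, $\E\Lambda\leq\lambda+N^{-c}$. With~\eqref{eq:Ftheta} this gives
$$
\E\,g(\lambda-\Lambda)=\eee^\lambda F_\theta-1+\E\Lambda-\lambda\leq N^{-c}.
$$
Since $g(x)\geq c\min\{|x|,x^2\}$, it follows that
\begin{equation}\label{eq:conc}
\E|\Lambda-\lambda|\leq N^{-c}.
\end{equation}
In particular, $\mu$ is within $N^{-c}$ of the law of $\eta$ in total variation.

The usual Gaussian tail bounds give $\ell'\leq C(1+u_+)\ell$ and $\ell''\leq C(1+u_+^2)\ell$. For $u\geq2\sqrt L$ the sum $\ell+\ell'+\ell''$ is below $N^{-3}$, and so is $p'$ for $|u|\geq2\sqrt L$. Consequently,
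\begin{align}
p'\leq\ell',\qquad\ell'+\ell''&\leq CL\,\ell+N^{-3},\label{eq:e1}\\
\ell(v)&\leq(1+CL^{-2})\ell(v')+N^{-3}&&\text{if }|v-v'|\leq4\kappa s,\label{eq:e2}\\
p'(v)&\leq N^{o(1)}p'(v')+N^{-3}&&\text{if }|v-v'|\leq2\delta s.\label{eq:e3}
\end{align}

For $i\in I$ let $O_i=\{k:|\rho_{ik}|\leq\kappa\}$. The complement $O_i^c$ contains $i$ and has at most $L^9N/d$ elements, so
\begin{equation}\label{eq:near}
\E\,\Lambda_{O_i^c}\leq CL^9/d.
\end{equation}
Combining~\eqref{eq:conc}, \eqref{eq:e2} and~\eqref{eq:near}, we get
\begin{equation}\label{eq:far}
\P\Big[\sup_{|z|\leq2s}|\Lambda_{O_i}(\eta^z)-\lambda|>CL^{-2}\Big]\leq N^{-c}.
\end{equation}

\emph{Typical indices.} Let $\P_j$ be the probability measure with density proportional to $p'(\xi_j)$. Under $\P_j$ the variable $\xi_j$ has law $\mathcal N(\sqrt\theta s,1-\theta)$, and the projection of $\eta$ onto $x_j^\perp$ is still standard Gaussian. By~\eqref{eq:e1} and~\eqref{eq:conc},
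\begin{equation}\label{eq:palm}
\sum_j\P_j[\Lambda>\lambda+\kappa]\leq CNL\,\E[\Lambda;\Lambda>\lambda+\kappa]\leq N^{1-c}.
\end{equation}

From now on $\theta\in[\eps,1-\eps]$. A tilde marks the objects corresponding to $\tilde\theta=1-\eps/2$. Consider the event
$$
\mathcal G_j=\big\{\Lambda\leq\lambda+\kappa,\ \ \Lambda_{O_j^c}\leq L^{-3/2},\ \ \xi_j\leq(\sqrt\theta+\eps^2/2)s\big\}.
$$
Call $j\in I$ \emph{typical} if
\begin{equation}\label{eq:typical}
\P_j[\mathcal G_j^c]+\tilde\P_j[\tilde\Lambda>\lambda+1]\leq N^{-c_1}.
\end{equation}
Estimate~\eqref{eq:far} for the index $j$ remains valid under $\P_j$, and $\Lambda_{O_j^c}=\Lambda-\Lambda_{O_j}$. So by~\eqref{eq:palm} and Markov's inequality, all but $N^{1-c}$ elements of $I$ are typical if the constant $c_1>0$ is small enough.

\subsection{The convexity of $\psi_i$}
Fix a typical index $i$. Let $J$ be the set of typical $j\neq i$ with $|\rho_{ij}|\leq\delta$, and let
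$$
\mathcal Z=[-2\delta s,\,(1-\eps)\sqrt\theta s].
$$

\begin{lemma}\label{lem:convex}
If $\int_{\mathcal Z}\psi_i''\leq N^{o(1)}/d$, then for all $z\in\mathcal Z$,
$$
\psi_i''(z)\geq(1-2\eps)\sqrt\theta\,s\sum_{j\in J}\rho_{ij}^2\,\E\,p'(\langle\eta^z,x_j\rangle)-N^{-c}/d.
$$
\end{lemma}

\begin{proof}
Let $S=O_i^c\setminus\{i\}$ and
$$
\mathcal B=\{\Lambda_S(\eta^z)>\kappa,\ \Lambda_{O_i}(\eta^z)\leq\lambda+1\}.
$$

\emph{Step 1: the event $\mathcal B$ is rare.} The function $\psi^\circ(z)=-\log\E\,\eee^{-\Lambda_{O_i}(\eta^z)}$ is convex. By~\eqref{eq:far} it equals $\lambda+o(1)$ on $\mathcal Z$. Put $\chi=\psi_i-\psi^\circ\geq0$. Then
\begin{equation}\label{eq:chi}
1-\eee^{-\chi(z)}=\eee^{\psi^\circ(z)}\,\E\big[\eee^{-\Lambda_{O_i}(\eta^z)}\big(1-\eee^{-\Lambda_S(\eta^z)}\big)\big].
\end{equation}
By convexity $\E\Lambda_S(\eta^0)\leq\E\Lambda_S(\eta)$, so~\eqref{eq:near} and~\eqref{eq:chi} give $\chi(0)\leq CL^9/d$. For $z\neq0$, write $0$ as a convex combination of $z$ and $-\operatorname{sgn}z$. Since $\chi\geq0$ and $\chi''\leq\psi_i''$, we obtain
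$$
\frac{\chi(z)}{1+|z|}\leq\chi(0)+\int_{\mathcal Z}\psi_i''\leq\frac{N^{o(1)}}d.
$$
Using~\eqref{eq:chi} again, $\P[\mathcal B]\leq C\chi(z)/\kappa\leq N^{o(1)}/d$.

\emph{Step 2: it stays rare after weighting.} Put $W=\sum_{j\in J}\rho_{ij}^2p'(\xi_j)$ and $\tilde W=\sum_{j\in J}\rho_{ij}^2\tilde p'(\xi_j)$. Since $i\in I$, both have expectation at most $N^{o(1)}/d$. Let $T_r$ be the Ornstein--Uhlenbeck operator with correlation $r=(\theta/\tilde\theta)^{1/2}\leq1-c$. Then $p=T_r\tilde p$, and therefore $W=rT_r\tilde W$.

Let $W_1$ equal $\tilde W$ on $\{\tilde\Lambda\leq\lambda+1\}$ and $0$ elsewhere. By~\eqref{eq:e1}, $W_1\leq CL$. By~\eqref{eq:typical}, $\E[\tilde W-W_1]\leq N^{-c}/d$. Nelson's hypercontractive inequality~\cite{Nel} states that $\E[f_1\,T_rf_2]\leq\|f_1\|_{1+r}\|f_2\|_{1+r}$. It yields
$$
\E[T_rW_1;\mathcal B]\leq N^{o(1)}d^{-2/(1+r)}\leq N^{-c}/d.
$$
Thus $\E[W;\mathcal B]\leq N^{-c}/d$. Together with~\eqref{eq:typical}, this gives
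\begin{equation}\label{eq:bad}
\sum_{j\in J}\rho_{ij}^2\,\E[p'(\xi_j);\mathcal G_j^c\cup\mathcal B]\leq N^{-c}/d.
\end{equation}

\emph{Step 3: the lower bound.} Write $v_k=\langle\eta^z,x_k\rangle$. The Brascamp--Lieb variance inequality~\cite[Section~4]{BL}, applied to the integration over $x_i^\perp$, gives
\begin{equation}\label{eq:BL}
\psi_i''(z)\geq\eee^{\psi_i(z)}\,\E\big[\eee^{-\Lambda_{\neq i}(\eta^z)}Q\big],
\end{equation}
where
$$
Q=\min_{w\perp x_i}\Big\{|w|^2+\sum_{k\neq i}\ell''(v_k)\big(\rho_{ik}+\langle w,x_k\rangle\big)^2\Big\}.
$$
For $j\in J$ let $\mathcal H_j=(\mathcal G_j\cap\{|\xi_i|\leq s\})\setminus\mathcal B$. On this event~\eqref{eq:e2} gives $\Lambda_{O_i}(\eta^z)\leq\lambda+o(1)$. Hence $\Lambda_S(\eta^z)\leq\kappa$ and $\Lambda_{\neq i}(\eta^z)\leq\lambda+o(1)$. Split the indices $k\neq i$ into $S$, $O_i\cap O_j^c$ and $O_i\cap O_j$. By~\eqref{eq:e1} and~\eqref{eq:e2}, on $\mathcal H_j$ we have
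$$
\sum_{k\neq i}|\rho_{jk}|\,\ell''(v_k)\leq CL(\kappa+L^{-3/2}+\kappa)=:\omega=o(1).
$$
Let $J'$ be the random set of those $j\in J$ for which $\mathcal H_j$ occurs. The norm of the operator $\sum_{j\in J'}\ell''(v_j)x_jx_j^{\mathsf T}$ is the spectral radius of the matrix $(\rho_{jk}\ell''(v_k))_{j,k\in J'}$, so it is at most $\omega$. Therefore
$$
Q\geq\min_w\sum_{j\in J'}\ell''(v_j)\Big(\frac{\langle w,x_j\rangle^2}\omega+\big(\rho_{ij}+\langle w,x_j\rangle\big)^2\Big)\geq\frac1{1+\omega}\sum_{j\in J'}\rho_{ij}^2\ell''(v_j).
$$
For $j\in J'$ we have $|v_j-\xi_j|\leq2\delta s$. The last condition in $\mathcal G_j$ then implies
$$
\ell''(v_j)\geq p''(v_j)=\frac{\sqrt\theta\,(s-\sqrt\theta\,v_j)}{1-\theta}\,p'(v_j)\geq(1-\eps)\sqrt\theta\,s\,p'(v_j).
$$
Since $\psi_i(z)\geq\psi^\circ(z)=\lambda+o(1)$, inequality~\eqref{eq:BL} becomes
$$
\psi_i''(z)\geq(1-\eps-o(1))\sqrt\theta\,s\sum_{j\in J}\rho_{ij}^2\,\E[p'(v_j);\mathcal H_j].
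$$
Finally, $v_j$ is independent of $\xi_i$, so~\eqref{eq:e3} gives
$$
\E[p'(v_j);\mathcal H_j]\geq\P[|\xi_i|\leq s]\,\E\,p'(v_j)-N^{o(1)}\E[p'(\xi_j);\mathcal G_j^c\cup\mathcal B]-N^{-3}.
$$
The lemma follows from~\eqref{eq:bad}.
\end{proof}

\subsection{Completion of the proof}
Put $e_\theta(\rho)=\rho\,(\eee^{(1-3\eps)\theta L\rho}-1)$. For $|\rho|\leq\delta$ we have $0\leq e_\theta(\rho)\leq N^{o(1)}\rho^2$. We claim that for every typical $i$,
\begin{equation}\label{eq:Gamma}
\Gamma_i\geq(1-3\eps)\,\theta\,\varphi(s)^2\sum_{j\in J}e_\theta(\rho_{ij})-N^{-1-c}/d.
\end{equation}
We have $\Gamma_i=\int_\R\psi_i''(z)K(z)\,\dd z$, where
$$
K(z)=\Cov_\mu\big(\ell'(\xi_i),\mathbf 1_{\{\xi_i>z\}}\big)=\pi_i\,\mu[\xi_i\leq z]-\E_\mu[\ell'(\xi_i);\xi_i\leq z]\geq0.
$$
By~\eqref{eq:typical} and~\eqref{eq:Ftheta}, $\pi_i\geq(1-o(1))\sqrt\theta\,\varphi(s)$. For $z\in\mathcal Z$ the subtracted term is at most $C\varphi(s)\P_i[\xi_i\leq z]\leq\varphi(s)N^{-c}$. Also $\mu[\xi_i\leq z]\geq\Phi(z)-N^{-c}$ and $\Phi(z)\geq N^{-o(1)}$. Hence
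\begin{equation}\label{eq:K}
\Gamma_i\geq(1-o(1))\sqrt\theta\,\varphi(s)\int_{\mathcal Z}\psi_i''(z)\Phi(z)\,\dd z.
\end{equation}
The right-hand side of~\eqref{eq:Gamma} is at most $N^{-1+o(1)}/d$. In proving~\eqref{eq:Gamma} we may therefore assume the same bound for $\Gamma_i$. Then~\eqref{eq:K} shows that Lemma~\ref{lem:convex} applies.

For $j\in J$ put $m=\sqrt\theta\,\rho_{ij}s$, and let $f$ be the density of $\mathcal N(m,1-m^2/s^2)$. By Bayes' formula,
$$
\E\,p'(\langle\eta^z,x_j\rangle)=\sqrt\theta\,\varphi(s)\,f(z)/\varphi(z).
$$
With $z_*=(1-2\eps)\sqrt\theta s$ we have, uniformly for $|m|\leq\delta s$,
\begin{equation}\label{eq:int}
\int_{\mathcal Z}\frac{f(z)}{\varphi(z)}\,\Phi(z)\,\dd z\geq(1-o(1))\int_0^{z_*}\eee^{mz}\,\dd z.
\end{equation}
To check this, pass to a subsequence along which $m\to m_0\in[-\infty,\infty]$.
\begin{itemize}
\item If $m_0=0$, then $f/\varphi\sim\eee^{mz}$ uniformly on $\mathcal Z$. The right-hand side tends to infinity, whereas $\int_0^\infty\eee^{mz}\bar\Phi(z)\,\dd z$ stays bounded.
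\item If $m_0>0$, then $f/\varphi\geq\eee^{mz-m^2}\geq\eee^{mz_*+cms}$ on the last unit interval of $\mathcal Z$, which suffices.
\item If $m_0<0$, the integral on the right is at most $1/|m|$. For finite $m_0$ use Fatou's lemma and $\int_\R\eee^{m_0z-m_0^2/2}\Phi(z)\,\dd z=1/|m_0|$. For $m_0=-\infty$ use $\Phi(z)/\varphi(z)\sim1/|z|$ as $z\to-\infty$.
\end{itemize}
Lemma~\ref{lem:convex}, \eqref{eq:K} and~\eqref{eq:int} give~\eqref{eq:Gamma}, because $(1-2\eps)s^2\geq(1-3\eps)L$ and $\rho(\eee^{t\rho}-1)$ increases with $t$.

Sum~\eqref{eq:Gamma} over the typical $i$. The pairs in $I$ containing a non-typical index have $\sum\rho_{ij}^2\leq N^{2-c}/d$, so they can be added at a total cost of $N^{-c}/d$. The resulting range of summation does not depend on $\theta$. Since $e_\theta$ increases with $\theta$,
$$
\int_\eps^{1-\eps}e_\theta(\rho)\,\dd\theta\geq\int_0^{1-2\eps}e_\theta(\rho)\,\dd\theta\geq\frac{g((1-5\eps)L\rho)}L.
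$$
Integrating Lemma~\ref{lem:interp} over $[0,1]$ and using~\eqref{eq:Ftheta}, we arrive at
$$
\Delta\geq(1-4\eps)\frac{\lambda^2\eee^{-\lambda}}{2N^2}\sum_{\substack{i,j\in I,\ i\neq j\\|\rho_{ij}|\leq\delta}}g((1-5\eps)L\rho_{ij})-O(L/d).
$$
By convexity, $(1-4\eps)g((1-5\eps)x)\geq g((1-9\eps)x)=g(\tau x)$. \hfill$\Box$

\section{Proof of Proposition~\ref{prop:energy}}\label{sec:energy}
We use the standard inequalities
\begin{equation}\label{eq:moments}
\sum_{i\neq j}\rho_{ij}^2\geq n(\alpha-1),\qquad\sum_{i\neq j}\rho_{ij}^3\geq-n.
\end{equation}
The first holds because the Gram matrix has trace $n$ and rank at most $d$. The second says that $|\sum_ix_i^{\otimes3}|^2\geq0$. Passing to subsequences, we may assume that $\alpha/\sqrt L$ tends to infinity or stays bounded.

\subsection{The case $\alpha/\sqrt L\to\infty$}
The function
$$
k(x)=\frac{g(x)}{x^2}=\int_0^1(1-t)\eee^{tx}\,\dd t
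$$
is increasing and log-convex. Let $c_2+c_3x$ be its tangent at $-y$, where $y=L/\alpha=o(\sqrt L)$. Then $g(x)\geq f(x):=c_2x^2+c_3x^3$ on $\R$. Since $yk(-y)=g(-y)/y$ increases with $y$, we have $0<c_2\leq2k(-y)\leq C/(1+y)$. Moreover, $c/(1+y)^2\leq c_3\leq1/6$. By~\eqref{eq:moments},
$$
\sum_{i\neq j}f(L\rho_{ij})\geq n\alpha L^2(c_2-c_3y)-nL^2c_2\geq\Big(1-\frac2\alpha\Big)n\alpha^3g(-L/\alpha).
$$
If $\rho_{ij}<-L^{-1/3}$, then $f(L\rho_{ij})\leq0$, because $c_2/c_3=o(\sqrt L)$. The pairs with $\rho_{ij}>L^{-1/3}$ contribute $O(L^{-2}n\alpha)$. Now (i) follows from~\eqref{eq:Hasymp}.

\subsection{Negative inner products force positive ones}
The next lemma is asymptotically sharp for Example~\ref{ex:GQ} with $q\asymp\sqrt L$.

\begin{lemma}\label{lem:cycles}
Let $G=\mathrm{Id}-A+P$ be a Gram matrix, where $A$ and $P$ are symmetric, have zero diagonals and disjoint supports, and satisfy $A_{ij}\geq0$, $P_{ij}\leq\rho_*$. Let $b_1,\dots,b_n\geq b_0\geq1$ be such that
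$$
\sum_j\frac{2A_{ij}}{b_i+b_j}\leq b_i,\qquad i=1,\dots,n.
$$
Put $M=\sum_{i,j}A_{ij}^2$, $\beta=\sum_{i=1}^nb_i^2$, $\gamma=M/\beta$ and
$$
x=L\gamma\Big(\gamma-\frac{1+2\gamma}{b_0^2}-2\rho_*\Big).
$$
If $x>0$, then $\sum_{i,j}g(LP_{ij})\geq L\beta\,g(x)/x$.
\end{lemma}

\begin{proof}
Define $B_{ij}=2A_{ij}/(b_i+b_j)$ and $S_{ij}=B_{ij}/\sqrt{b_ib_j}$. The Schur test with weights $\sqrt{b_i}$ gives $\|S\|\leq1$. For $\omega\in[0,1]$ let
$$
Z=\frac{B(\mathrm{Id}+\omega S)B}{1+\omega}.
$$
This matrix has nonnegative entries, and $0\preceq Z\preceq B^2$. Hence
\begin{equation}\label{eq:Z1}
\sum_{i,j}Z_{ij}\leq|B\mathbf 1|^2\leq\beta,\qquad\tr Z^2\leq\tr B^4.
\end{equation}
We claim that
\begin{equation}\label{eq:Z2}
(1+\omega)\tr(ZP)\geq\beta x/L+\omega\tr B^4.
\end{equation}

First, by the inequality of arithmetic and geometric means and the symmetry $(i,j,k,l)\mapsto(k,l,i,j)$,
$$
\tr(BSBA)\geq\sum_{i,j,k,l}B_{ij}B_{jk}B_{kl}B_{li}\sqrt{\frac{b_lb_i}{b_jb_k}}\geq\tr B^4.
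$$
Entrywise we have $S\leq A/b_0^2\leq A$ and $B\leq A/b_0$. So $\tr(B^2A)\geq\tr(B^2S)\geq0$ and $\tr B^2\leq M/b_0^2$. It follows that
\begin{equation}\label{eq:Z3}
(1+\omega)\tr\big(Z(A-\mathrm{Id})\big)\geq\omega\tr B^4-M/b_0^2.
\end{equation}

Next, let $V=\operatorname{diag}(b_1,\dots,b_n)$. Since $G$ and $\mathrm{Id}+\omega S$ are positive semidefinite,
\begin{equation}\label{eq:square}
\tr\big((B+\gamma V)(\mathrm{Id}+\omega S)(B+\gamma V)G\big)\geq0.
\end{equation}
On the support of $B$ we have $G=-A$. Thus
$$
\tr(BVG)=-M,\qquad\tr(V^2G)=\beta,\qquad\tr(VSVG)\leq0.
$$
The matrix $BSV$ has nonnegative entries with sum at most $|B\mathbf 1|\,|V\mathbf 1|\leq\beta$. Its trace is $\sum A_{ij}S_{ij}\leq M/b_0^2$. Therefore $\tr(BSVG)\leq M/b_0^2+\rho_*\beta$. Expanding~\eqref{eq:square}, we get
$$
(1+\omega)\tr(ZG)\geq\gamma M-2\gamma M/b_0^2-2\rho_*M.
$$
Adding~\eqref{eq:Z3} proves~\eqref{eq:Z2}.

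The function $\sqrt{g(y)}=y\sqrt{k(y)}$ is convex on $[0,\infty)$. Its tangent at $x$ vanishes at a point $y_0=(1-\sigma)x$ with $0<\sigma\leq1$. Hence, for all $y\in\R$ and $w\geq0$,
$$
\frac{\sigma^2x^2}{g(x)}\,g(y)\geq(y-y_0)_+^2\geq2w(y-y_0)-w^2.
$$
Choose $\omega=\sigma/(2-\sigma)$, put $y=LP_{ij}$ and $w=\sigma LZ_{ij}$, and sum over $i,j$. By~\eqref{eq:Z1} and~\eqref{eq:Z2}, the sum of the right-hand sides is at least
$$
\sigma(2-\sigma)L^2\big(\beta x/L+\omega\tr B^4\big)-2\sigma(1-\sigma)xL\beta-\sigma^2L^2\tr B^4=\sigma^2xL\beta.
$$
This proves the lemma.
\end{proof}

\subsection{The case $\alpha=O(\sqrt L)$}
By~\eqref{eq:Hasymp} we may assume that $\mathcal E=O(n\alpha L^{3/2})$. Deleting $o(n)$ vectors is harmless by~\eqref{eq:scaling}. So we may also assume that $\rho_{ij}\leq\rho_*$ for all $i\neq j$.

Fix $i$, and let $m$ and $r$ be the sums of $\rho_{ij}^2$ and $|\rho_{ij}|$ over those $j$ with $\rho_{ij}<-L^{-1/3}$. Then $r\leq L^{1/3}m$. Summing over the same $j$, we have
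$$
m^2\leq\Big|\sum_j\rho_{ij}x_j\Big|^2\leq m+\rho_*r^2\leq m+o(m^2).
$$
Thus $m\leq2$ and $r\leq2L^{1/3}$. Since $g(-y)\leq y$ for $y\geq0$, the pairs omitted from $\mathcal E$ have total energy $O(nL^{4/3})$. This is negligible, so we include them in $\mathcal E$.

Let $A_{ij}=-\rho_{ij}$ if $\rho_{ij}<-L^{-3/4}$, and $A_{ij}=0$ otherwise. Define $P$ by $(\rho_{ij})=\mathrm{Id}-A+P$, and put $R=\sum A_{ij}$, $M=\sum A_{ij}^2$. Since $g(-y)\geq y-1$,
\begin{equation}\label{eq:split}
\mathcal E\geq(1-o(1))LR+\sum_{i,j}g(LP_{ij}).
\end{equation}
For $y\geq-L^{1/4}$ we have $g(y)\geq cL^{-1/4}y^2$, so $\sum P_{ij}^2=O(n\alpha L^{-1/4})$. Then~\eqref{eq:moments} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:M}
M\geq n(\alpha-1-o(\alpha)),\qquad M^2\leq R\sum A_{ij}^3\leq(1+o(1))Rn.
\end{equation}

\emph{Proof of (i).} Put $b_0^2=R/(n\sqrt\alpha)$, which tends to infinity since $R\geq M$. By Brouwer's theorem there are $b_1,\dots,b_n\geq b_0$ with
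$$
b_i=b_0+\sum_j\frac{2A_{ij}}{b_i+b_j}.
$$
Multiplying by $b_i$ and summing, we get $R\leq\beta\leq R+b_0\sqrt{n\beta}$. Hence $\beta\sim R$ and $\gamma\sim M/R\leq1$. By~\eqref{eq:split} and~\eqref{eq:M}, $\gamma\geq c/\sqrt L$ and $\gamma b_0^2\to\infty$. So the number $x$ in Lemma~\ref{lem:cycles} equals $L/q^2$ for some $q\sim R/M$. By~\eqref{eq:M}, $q\geq(1-o(1))\alpha$. The lemma and~\eqref{eq:split} now yield
$$
\mathcal E\geq(1-o(1))M\big(qL+q^3g(L/q^2)\big)\geq(1-o(1))\,n\alpha\,h(q,L).
$$
In view of~\eqref{eq:scaling}, this proves (i).

\emph{Proof of (ii).} Suppose that $\mathcal E=o(nL^{3/2})$ along a subsequence. Then $R=o(n\sqrt L)$. After deleting $o(n)$ further vectors, all row sums of $A$ are at most $\sqrt L$. Estimate~\eqref{eq:M} applies to the remaining vectors and gives $m:=M/n\geq1+c$. Use Lemma~\ref{lem:cycles} with $b_i=b_0=L^{1/4}$. Then $\beta=n\sqrt L$ and
$$
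x=m\big(m-1-2m/\sqrt L-2\rho_*\sqrt L\big)\geq c/2.
$$
So $\mathcal E\geq c'nL^{3/2}$, a contradiction. \hfill$\Box$

\section{Two constructions}\label{sec:constr}
In the last two sections $L=2\log N$ and $\alpha=N/d$.

\begin{lemma}\label{lem:GQ}
Let $d\to\infty$ and $1\leq\alpha=O(L)$. There are $x_1,\dots,x_N\in\S^{d-1}$ with
$$
a_N-\E\max_i\xi_i\leq(1+o(1))\frac{H(\alpha,L)}{2d\sqrt L}.
$$
\end{lemma}

\begin{proof}
By~\eqref{eq:Hasymp}, \eqref{eq:scaling} and the prime number theorem, there is a prime $q\geq\alpha$ with $c\sqrt L\leq q\leq CL$ and $h(q,L)\sim H(\alpha,L)$. Put $d'=q(q^2-q+1)$. Take $\lfloor d/d'\rfloor$ mutually orthogonal copies of Example~\ref{ex:GQ} in $\R^d$, and distribute $N$ points among them as evenly as possible. Each copy receives $n\sim\alpha q^3$ points. We have $n\leq(\alpha+1)d'$, while a copy has more than $(q+2)d'$ vectors. In each copy choose the $n$ points uniformly without replacement, independently of the other copies. Let $F$ be the distribution function of $\max_i\xi_i$, averaged over this choice. It suffices to bound $\int_\R(F(s)-\Phi(s)^N)\,\dd s$.

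Put $\lambda=N\bar\Phi(s)$, and first let $N^{-2}\leq\lambda\leq L^2$, so that $L/2\leq s^2\leq3L$. For $\rho_{ij}=\rho\in\{-1/q,1/q^2\}$, Plackett's identity gives
\begin{align*}
\P[\xi_i>s,\ \xi_j>s]-\bar\Phi(s)^2&=\varphi(s)^2\int_0^\rho\frac{\eee^{s^2r/(1+r)}}{\sqrt{1-r^2}}\,\dd r\\
&=\varphi(s)^2\rho+(1+o(1))\bar\Phi(s)^2g(s^2\rho).
\end{align*}
Here we used that the integrand is $\eee^{(1+o(1))s^2r}$, with $s^2r$ bounded above. Over a random pair of distinct vectors in one copy, the mean of $\rho$ is negative and the mean of $g(s^2\rho)$ is $(1+o(1))q^{-3}h(q,s^2)$. By Bonferroni's inequalities, the probability that no variable from a given copy exceeds $s$ is at most
$$
\Phi(s)^n+(1+o(1))\frac{n^2\bar\Phi(s)^2h(q,s^2)}{2q^3}+n^3\bar\Phi(s)^3.
$$
The last term is negligible against the second, since $n\bar\Phi(s)\leq N^{-1+o(1)}$. Multiplying over the independent copies, we obtain
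$$
F(s)\leq\Phi(s)^N\Big(1+(1+o(1))\frac{\lambda^2h(q,s^2)}{2d}\Big).
$$
We have $h(q,s^2)\leq Ch(q,L)$, and $h(q,s^2)\sim h(q,L)$ for fixed $\lambda$. Also $\Phi(s)^N\leq\eee^{-\lambda}$ and $|\dd s/\dd\lambda|\leq1/(\lambda s)$. By dominated convergence, this range of $s$ contributes at most
$$
(1+o(1))\frac{h(q,L)}{2d\sqrt L}\int_0^\infty\lambda\eee^{-\lambda}\,\dd\lambda.
$$
For $\lambda<N^{-2}$ use $F-\Phi^N\leq\lambda$. For $\lambda>L^2$ use $F(s)\leq\min\{2\eee^{-L^2},\Phi(s)\}$. Both ranges contribute $O(N^{-2})$.
\end{proof}

\begin{lemma}\label{lem:random}
Fix $\theta\in(0,1]$. Let $d\to\infty$, $N\geq d$ and $L=o(d)$. Let $y_1,\dots,y_N$ be independent uniform points of $\S^{d-1}$, independent of $\eta$ and the $\zeta_i$. Then
$$
M_\theta=\max_i\big(\sqrt\theta\,\langle\eta,y_i\rangle+\sqrt{1-\theta}\,\zeta_i\big)
$$
satisfies
$$
\E M_\theta=a_N-(\theta^2+o(1))\frac{L^{3/2}}{4d}.
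$$
Moreover, $\E(\sigma\sqrt L-M_\theta)_+=o(1/d)$ for every fixed $\sigma\in(0,1)$.
\end{lemma}

\begin{proof}
The variables $U_i=\langle\eta,y_i\rangle/|\eta|$ are independent of each other and of $|\eta|$, with density proportional to $(1-u^2)^{(d-3)/2}$. We use a normal approximation going back to Wallace~\cite{Wal}. Write $w=v^2/k$. The density of $\sqrt{-k\log(1-U_i^2)}$ at $v>0$ is proportional to
$$
\varphi(v)\sqrt{\frac w{1-\eee^{-w}}}\quad\text{if }k=d-1,\qquad\varphi(v)\sqrt{\frac w{\eee^w-1}}\quad\text{if }k=d-2.
$$
The first square root increases and the second decreases. So the quantile coupling of $U_i$ with a standard Gaussian variable $X_i$ satisfies
$$
1-\eee^{-X_i^2/(d-1)}\leq U_i^2\leq1-\eee^{-X_i^2/(d-2)}.
$$
Consequently,
\begin{equation}\label{eq:coupling}
\sqrt d\,U_i=X_i-\frac{X_i^3}{4d}+O\Big(\frac{|X_i|}d+\frac{|X_i|^5}{d^2}\Big).
\end{equation}
The remainder changes $\E M_\theta$ by $o(L^{3/2}/d)$.

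Put $r=|\eta|/\sqrt d$, $Z_i=\sqrt\theta\,rX_i+\sqrt{1-\theta}\,\zeta_i$ and $Z_i'=Z_i-\sqrt\theta\,rX_i^3/(4d)$. Then
$$
\E\max_iZ_i=a_N\,\E\sqrt{\theta r^2+1-\theta}=a_N(1+O(1/d)).
$$
The difference $\max Z_i-\max Z_i'$ lies between the values of $\sqrt\theta\,rX_i^3/(4d)$ at the two maximizing indices. At both of them $Z_i\geq(1-o_P(1))\sqrt L$ and $X_i^2+\zeta_i^2\leq(1+o_P(1))L$. This forces $X_i/\sqrt L\to\sqrt\theta$ in probability. The variables $r\max_i|X_i|^3/L^{3/2}$ are uniformly integrable, and the first claim follows.

For the second claim fix $\sigma'\in(\sigma,1)$. The event that $X_i-\sigma'\sqrt{\theta L}$ and $\zeta_i-\sigma'\sqrt{(1-\theta)L}$ both lie in $[0,1]$ has probability $N^{-\sigma'^2+o(1)}$. If it occurs for some $i$ and $r$ is close enough to $1$, then $M_\theta>\sigma\sqrt L$ by~\eqref{eq:coupling}. Hence $\P[M_\theta\leq\sigma\sqrt L]\leq\eee^{-cd}+\eee^{-N^c}$. Since $M_\theta$ is bounded below by a standard Gaussian variable, the Cauchy--Schwarz inequality finishes the proof.
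\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:threshold}}
Replacing $\sqrt{N/(N-1)}\,a_N$ by $a_N$ changes $D(N,d)$ by $O(\sqrt L/N)=o(L/d)$, which is negligible in both theorems. We pass to subsequences freely.

\emph{Upper bounds.} If $\alpha=O(L)$, use Lemma~\ref{lem:GQ}. By~\eqref{eq:Hasymp} this also covers Theorem~\ref{thm:threshold}. If $\alpha/L\to\infty$, then $H(\alpha,L)\sim L^2/2$, and we use Lemma~\ref{lem:random} with $\theta=1$.

\emph{Lower bounds when $N\leq d^{C_0}$ for a fixed $C_0$.} Take an optimal configuration and replace each $x_i$ by
$$
\big(\sqrt{1-1/N}\,x_i,\ N^{-1/2}\big)\in\S^d.
$$
This multiplies the expected maximum by $\sqrt{1-1/N}$. For the new vectors let $\Delta(\lambda)$ be as in Proposition~\ref{prop:pair}. By~\eqref{eq:Mul}, $\Delta(\lambda)\geq0$ for all $\lambda\in(0,N)$. Moreover,
\begin{equation}\label{eq:Fatou}
D(N,d)\geq a_N-\E\max_i\xi_i=\int_0^N\frac{\Delta(\lambda)}{N\varphi(s)}\,\dd\lambda,
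\end{equation}
where $N\varphi(s)\sim\lambda\sqrt L$ for fixed $\lambda$.

Fix $\lambda>0$ and $\tau\in(0,1)$, and suppose first that $\Delta(\lambda)\leq L^2/d$. Then the sum in Proposition~\ref{prop:pair} is $O(L^2N^2/d)$. By Lemma~\ref{lem:interp}, the proposition also applies to unit vectors with inner products $L^{-1/4}\rho_{ij}$, $i\neq j$. Their set $I$ contains the original one. So in addition
$$
\sum_{i,j\in I,\ i\neq j}g(\tau L^{3/4}\rho_{ij})=O(L^2N^2/d).
$$
Use the first bound for $\rho_{ij}\leq L^{-1/4}$ and the second for $\rho_{ij}>L^{-1/4}$. They show that only $o(L^{-5}N^2/d)$ pairs $i\neq j$ in $I$ have $\rho_{ij}>(\log(\tau L))^2/(\tau L)$. Hence Proposition~\ref{prop:energy} applies to the vectors $(x_i)_{i\in I}$ in $\R^{d+1}$, with $\tau L$ in place of $L$. If $\alpha\to\infty$, the two propositions and~\eqref{eq:scaling} give
$$
\Delta(\lambda)\geq(\tau^3-o(1))\,\frac{\lambda^2\eee^{-\lambda}H(\alpha,L)}{2d}.
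$$
This also holds when $\Delta(\lambda)>L^2/d$, since $H\leq L^2/2$. Let $\tau\uparrow1$ and apply Fatou's lemma in~\eqref{eq:Fatou}. As $\int_0^\infty\lambda\eee^{-\lambda}\,\dd\lambda=1$, we obtain the lower bound in Theorem~\ref{thm:main}.

In the setting of Theorem~\ref{thm:threshold}, the same argument gives $\liminf d\,\Delta(\lambda)/L^{3/2}>0$ for every $\lambda>0$. Fatou's lemma then yields $\liminf d\,D(N,d)/L>0$.

\emph{Lower bound when $\log N/\log d\to\infty$.} Take any $x_1,\dots,x_N\in\S^{d-1}$ and use the notation of Section~\ref{subsec:interp}. Fix $\theta\in(0,1)$ and $\sigma\in(0,1)$ with $2\sigma^2>1+\theta$. Given $|\eta|$, all the $\xi_i$ have the same law. Put $\bar p=\E[p(\xi_1)\mid|\eta|]$ and $\bar\ell=\E[\ell(\xi_1)\mid|\eta|]$. By Jensen's inequality,
$$
F_\theta(s)\geq\E\,\eee^{-N\bar\ell}\geq\E(1-\bar p)^N-N\,\E[\bar\ell-\bar p].
$$
The first term on the right is $\P[M_\theta\leq s]$. By Lemma~\ref{lem:interp} and~\eqref{eq:lp},
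$$
F_1(s)\geq\P[M_\theta\leq s]-CNs^2\eee^{-s^2/(1+\theta)}-\sqrt N\,\varphi(s).
$$
The integral of the two error terms over $s\geq\sigma\sqrt L$ is at most $N^{-c}=o(1/d)$. For $s<\sigma\sqrt L$ we use $F_1\geq0$ and the second claim of Lemma~\ref{lem:random}. It follows that
$$
\E\max_i\xi_i\leq\E M_\theta+o(1/d)=a_N-(\theta^2+o(1))\frac{L^{3/2}}{4d}.
$$
Since $H(\alpha,L)\sim L^2/2$ in this range, letting $\theta\uparrow1$ completes the proof. \hfill$\Box$

\end{document}
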